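# A Short Proof of Strong Convergence for a General Hierarchical Fixed Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S,T$ be nonexpansive self-mappings of a closed convex subset $C$ of a real Hilbert space, with $F(T)\neq\emptyset$. Let $f$ be a $\rho$-contraction, let $A$ be a strongly positive bounded linear operator with coefficient $\bar\gamma$, and let $0<\gamma<\bar\gamma/\rho$. Wairojjana and Kumam studied the iteration
$$x_{n+1}=P_C\big[\alpha_n\gamma f(x_n)+(I-\alpha_nA)T(\beta_nSx_n+(1-\beta_n)x_n)\big],\qquad \alpha_n,\beta_n\in(0,1),$$
with separate proofs for $\tau=\lim\beta_n/\alpha_n=0$ and for $0<\tau<\infty$. We give one short, self-contained proof that, for every finite $\tau$, the iterates converge in norm to the solution of the variational inequality for $A-\gamma f+\tau(I-S)$ over $F(T)$. We assume that $\alpha_n\to0$, that $\sum\alpha_n=\infty$, and that $|\alpha_n-\alpha_{n-1}|$ is either $o(\alpha_n)$ or summable. These conditions are weaker than theirs. The estimate $\|x_{n+1}-x_n\|=o(\beta_n)$, on which their proof for $\tau>0$ depends, is not needed.

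## 1. Introduction

The following data are fixed in what follows. The set $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto it. The mappings $S,T:C\to C$ are *nonexpansive*, that is, $1$-Lipschitz, and $F(T)=\{x\in C:Tx=x\}$ is nonempty. The mapping $f:C\to H$ is a *$\rho$-contraction*, that is, $\rho$-Lipschitz with $0<\rho<1$. The bounded linear operator $A$ on $H$ is *strongly positive*:
$$\langle Ax,x\rangle\ge\bar\gamma\|x\|^2,\qquad x\in H, \tag{1.1}$$
with $\bar\gamma>0$. Finally, $0<\gamma<\bar\gamma/\rho$, and $\{\alpha_n\}$, $\{\beta_n\}$ are sequences in $(0,1)$.

For $\tau\in[0,\infty)$, put $G=A-\gamma f+\tau(I-S)$. The problem is to approximate a point $z$ such that
$$z\in F(T),\qquad \langle Gz,x-z\rangle\ge0\quad\text{for all }x\in F(T). \tag{1.2}$$

The prototype of the methods for this problem is Halpern's iteration [1],
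$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n, \tag{1.3}$$
where $u\in C$. Suppose that $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then (1.3) converges strongly to $P_{F(T)}u$ if $|\alpha_n-\alpha_{n-1}|$ is summable (Wittmann [2]) or is $o(\alpha_n)$ (Xu [3]). Moudafi [4] replaced $u$ by $f(x_n)$. In 2006, Marino and Xu [5] passed to
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n, \tag{1.4}$$
which solves (1.2) with $\tau=0$.

A preliminary step involving $S$ was studied by Cianciaruso, Marino, Muglia and Yao [6] in 2009 and, with a projection, by Yao, Cho and Liou [7] in 2010. In 2012, Wairojjana and Kumam [8] merged that scheme with (1.4). Their algorithm starts from any $x_1\in C$ and reads
$$
\begin{aligned}
y_n&=\beta_nSx_n+(1-\beta_n)x_n,\\
x_{n+1}&=P_C[\alpha_n\gamma f(x_n)+(I-\alpha_nA)Ty_n],\qquad n\ge1.
\end{aligned}\tag{1.5}
$$
They use the following conditions:

- (C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
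- (C2) $\beta_n/\alpha_n\to\tau\in[0,\infty)$;
- (C3) $|\alpha_n-\alpha_{n-1}|=o(\alpha_n)$ and $|\beta_n-\beta_{n-1}|=o(\beta_n)$;
- (C4) $\sum|\alpha_n-\alpha_{n-1}|<\infty$ and $\sum|\beta_n-\beta_{n-1}|<\infty$;
- (C5) $|\alpha_n-\alpha_{n-1}|+|\beta_n-\beta_{n-1}|=o(\alpha_n\beta_n)$;
- (C6) $|1/\beta_n-1/\beta_{n-1}|=O(\alpha_n)$.

Both of their theorems assume (C1) and (C2) and assert strong convergence to the solution of (1.2). Theorem 3.1 of [8] treats $\tau=0$ under (C3) or (C4). The main result, Theorem 3.3 of [8], treats $\tau>0$ under (C5) and (C6), conditions that already appear in [7]. Its proof first establishes the rate $\|x_{n+1}-x_n\|=o(\beta_n)$. It then divides the recursion by $\beta_n$, estimates the resulting projection residual, argues that weak cluster points are strong ones, and passes to the limit along subsequences.

Later papers such as [9, 10] allow more general operators and obtain the inequality without the term $\tau(I-S)$. Suzuki [11] and Aoyama and Kimura [12] give short reductions of viscosity and hybrid steepest descent methods to Halpern's iteration. Those reductions take the convergence of Halpern's iteration as an input and do not contain the step with $S$.

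We prove both theorems of [8] by one argument, in which all the steps just listed for $\tau>0$ disappear. The idea is to regard the two lines of (1.5) as small steps along the two summands of $G$. Expanding one square for each line and adding gives
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\alpha_n\langle Gx_n,x_n-z\rangle+o(\alpha_n). \tag{1.6}$$
The error made by evaluating both summands at $x_n$ already carries a factor $\alpha_n$. Hence (1.6) needs only boundedness and $x_{n+1}-x_n\to0$, with no rate. Both of these follow from a single perturbation estimate.

Adding the contributions of successive small steps is a familiar device in the analysis of incremental gradient methods; see [13]. The surrounding outline is the classical one for (1.3), as in [2, 3], and for $\tau=0$ our proof is a compressed form of it. The contribution here is that the case $\tau>0$ needs no further machinery.

## 2. Preliminaries

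We use weak sequential compactness of bounded closed convex sets, Banach's contraction principle, and two facts about the projection onto a nonempty closed convex set $K$. It is nonexpansive, and $p=P_Kw$ exactly when $p\in K$ and $\langle w-p,x-p\rangle\le0$ for all $x\in K$. Everything else is proved below.

Put $\mu=\bar\gamma-\gamma\rho>0$. The mapping $G$ is Lipschitz, and (1.1) and the Cauchy–Schwarz inequality show that it is $\mu$-strongly monotone:
$$\langle Gx-Gy,x-y\rangle\ge\mu\|x-y\|^2,\qquad x,y\in C. \tag{2.1}$$
If $B$ is any $L$-Lipschitz, $m$-strongly monotone mapping and $t\ge0$, then expanding the square and using $r\le(1+r^2)/2$ gives
$$\|(I-tB)x-(I-tB)y\|\le\big(1-tm+\tfrac12t^2L^2\big)\|x-y\|. \tag{2.2}$$

The two lemmas are known. The first is a form of the recursion lemma in [3]. The second combines the usual existence argument (see [14]) with Browder's demiclosedness principle [15].

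**Lemma 2.1.** *Let $a_n,t_n,e_n\ge0$ and $b_n\in\mathbb R$, with $t_n\to0$, $\sum t_n=\infty$ and $\sum e_n<\infty$. If*
$$a_{n+1}\le(1-t_n)a_n+t_nb_n+e_n$$
*for all large $n$, then $\limsup a_n\le\limsup b_n$.*

*Proof.* Let $c>\limsup b_n$. For large $n$ we have $t_n\le1$ and $a_{n+1}-c\le(1-t_n)(a_n-c)+e_n$. So, for large $N$ and all $k\ge N$,
$$a_{k+1}-c\le(a_N-c)\prod_{n=N}^k(1-t_n)+\sum_{n\ge N}e_n .$$
The product tends to $0$ as $k\to\infty$. Letting $k\to\infty$ and then $N\to\infty$ gives $\limsup a_n\le c$. $\square$

**Lemma 2.2.** *Problem (1.2) has exactly one solution $z$. If $\{u_n\}\subset C$ is bounded and $u_n-Tu_n\to0$, then $\liminf\langle Gz,u_n-z\rangle\ge0$.*

*Proof.* For $v\in C$, the function $h_v(x)=\|x-Tv\|^2-\|x-v\|^2$ is continuous and affine. Since $T$ is nonexpansive and $h_p(p)=\|p-Tp\|^2$,
$$F(T)=\{p\in C:h_v(p)\le0\text{ for all }v\in C\}.$$
Thus $F(T)$ is closed and convex. For any $t>0$, (1.2) says that $z=P_{F(T)}(I-tG)z$. By (2.1) and (2.2), $P_{F(T)}(I-tG)$ is a contraction of $F(T)$ for small $t>0$, so it has exactly one fixed point.

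For the second assertion, pass to a subsequence that realizes the lower limit and converges weakly to some $p\in C$. From $\|u_n-Tp\|\le\|u_n-Tu_n\|+\|u_n-p\|$ and boundedness we get $h_p(u_n)\le o(1)$. As $h_p$ is weakly continuous, $h_p(p)\le0$, that is, $p\in F(T)$. The lower limit is therefore $\langle Gz,p-z\rangle\ge0$. $\square$

*Notation.* The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$, and $\to$ denotes convergence in norm.

## 3. Main Results

**Theorem 3.1.** *Let $C,S,T,f,A,\gamma,\{\alpha_n\},\{\beta_n\}$ be as in the first paragraph of Section 1. Assume (C1), (C2), and*

- (C) *either $|\alpha_n-\alpha_{n-1}|=o(\alpha_n)$ or $\sum|\alpha_n-\alpha_{n-1}|<\infty$.*

*Then, for every $x_1\in C$, the sequence (1.5) converges strongly to the unique solution $z$ of (1.2).*

*Proof.* Let $z$ be given by Lemma 2.2.

*Step 1: a perturbation estimate.* For $\alpha,\beta\in[0,1]$ and $u\in C$, put $S_\beta=\beta S+(1-\beta)I$ and
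$$\Phi_{\alpha,\beta}u=P_C[\alpha\gamma f(u)+(I-\alpha A)TS_\beta u].$$
Then $\Phi_{0,0}=T$ and $x_{n+1}=\Phi_{\alpha_n,\beta_n}x_n$. Since $P_C$ and $TS_\beta$ are nonexpansive, (2.2) with $B=A$ shows that $\Phi_{\alpha,\beta}$ has Lipschitz constant at most $1-\mu\alpha+\frac12\alpha^2\|A\|^2$. This is at most $1-\frac\mu2\alpha$ when $\alpha\|A\|^2\le\mu$. Changing one parameter at a time, we also have
$$\|\Phi_{\alpha,\beta}u-\Phi_{\alpha',\beta'}u\|\le|\alpha-\alpha'|\,\|\gamma f(u)-ATS_\beta u\|+|\beta-\beta'|\,(1+\|A\|)\|Su-u\|.$$
Consequently, whenever $\alpha_n\|A\|^2\le\mu$, and so for all large $n$,
$$\|x_{n+1}-\Phi_{\alpha,\beta}u\|\le\big(1-\tfrac\mu2\alpha_n\big)\|x_n-u\|+M(u)\big(|\alpha_n-\alpha|+|\beta_n-\beta|\big), \tag{3.1}$$
where the function $M$ does not depend on $n,\alpha,\beta$ and is bounded on bounded subsets of $C$.

*Step 2: two applications of (3.1).* Taking $(u,\alpha,\beta)=(z,0,0)$ and using (C2), we get
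$$\|x_{n+1}-z\|\le\big(1-\tfrac\mu2\alpha_n\big)\|x_n-z\|+O(\alpha_n).$$
By Lemma 2.1, $\{x_n\}$ is bounded.

Next take $(u,\alpha,\beta)=(x_{n-1},\alpha_{n-1},\beta_{n-1})$. With $\tau_n=\beta_n/\alpha_n\to\tau$, we have
$$\beta_n-\beta_{n-1}=\tau_{n-1}(\alpha_n-\alpha_{n-1})+(\tau_n-\tau_{n-1})\alpha_n .$$
Therefore
$$\|x_{n+1}-x_n\|\le\big(1-\tfrac\mu2\alpha_n\big)\|x_n-x_{n-1}\|+O(|\alpha_n-\alpha_{n-1}|)+o(\alpha_n).$$
By (C), the middle term on the right is $o(\alpha_n)$ or summable. In either case Lemma 2.1 gives $x_{n+1}-x_n\to0$.

*Step 3: convergence.* Write $x_{n+1}=P_C[Ty_n-\alpha_ng_n]$, where $g_n=ATy_n-\gamma f(x_n)$ is bounded. Since $Ty_n\in C$, we have $\|x_{n+1}-Ty_n\|\le\alpha_n\|g_n\|\to0$. Also $y_n-x_n=-\beta_n(I-S)x_n\to0$. Together with Step 2, these give
$$Ty_n-x_n\to0,\qquad Tx_n-x_n\to0,\qquad g_n-(A-\gamma f)x_n\to0. \tag{3.2}$$

Both $P_C$ and $T$ are nonexpansive and fix $z$. Expanding the squares, and using (3.2) in the first estimate and $\beta_n=\tau\alpha_n+o(\alpha_n)$ in the second, we obtain
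$$
\begin{aligned}
\|x_{n+1}-z\|^2&\le\|Ty_n-z-\alpha_ng_n\|^2\\
&=\|Ty_n-z\|^2-2\alpha_n\langle(A-\gamma f)x_n,x_n-z\rangle+o(\alpha_n),\\[4pt]
\|Ty_n-z\|^2&\le\|x_n-z-\beta_n(I-S)x_n\|^2\\
&=\|x_n-z\|^2-2\alpha_n\langle\tau(I-S)x_n,x_n-z\rangle+o(\alpha_n).
\end{aligned}
$$
Adding them gives (1.6). By (2.1), it follows that
$$\|x_{n+1}-z\|^2\le(1-2\mu\alpha_n)\|x_n-z\|^2+2\alpha_n\big(-\langle Gz,x_n-z\rangle+o(1)\big).$$
By (3.2) and Lemma 2.2, the last bracket has upper limit at most $0$. Lemma 2.1 now yields $x_n\to z$. $\square$

The two theorems of Wairojjana and Kumam are special cases.

**Corollary 3.2** ([8, Theorems 3.1 and 3.3]). *With the data of Section 1, assume (C1) and (C2), and let $\{x_n\}$ be given by (1.5).*

1. *If $\tau=0$ and (C3) or (C4) holds, then $\{x_n\}$ converges strongly to the unique $z\in F(T)$ such that $\langle(A-\gamma f)z,x-z\rangle\ge0$ for all $x\in F(T)$. Equivalently, $z=P_{F(T)}(I-A+\gamma f)z$.*
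2. *If $\tau>0$ and (C5) and (C6) hold, then $\{x_n\}$ converges strongly to the unique $z\in F(T)$ such that*
$$\Big\langle\frac1\tau(A-\gamma f)z+(I-S)z,\;x-z\Big\rangle\ge0\quad\text{for all }x\in F(T).$$

*Proof.* Each of (C3) and (C4) contains one alternative of (C). Condition (C5) implies the first alternative, because $\beta_n<1$. Apply Theorem 3.1, and in case 2 divide (1.2) by $\tau$. The fixed point form in case 1 is the characterization of $P_{F(T)}$. $\square$

Taking $A=I$ and $\gamma=1$ gives the results of [7] that are restated in [8, Corollaries 3.2 and 3.4].

*Remark 3.3.* Condition (C6) is never used, and no separate hypothesis on the increments of $\beta_n$ is needed. For instance, $\alpha_n=\beta_n=1/(n+1)$ satisfies (C1), (C2) and (C), but violates both (C5) and (C6). Moreover, (C) serves only to prove $x_{n+1}-x_n\to0$. Under (C1) and (C2) alone, therefore, $x_n\to z$ if and only if $x_{n+1}-x_n\to0$.

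*Remark 3.4.* The proof does not assume that $A$ is self-adjoint. The bound $\|I-\alpha A\|\le1-\alpha\bar\gamma$ quoted in [8, Lemma 2.5] does not follow from (1.1) alone. For example, $A=\begin{pmatrix}1&-1\\1&1\end{pmatrix}$ has $\bar\gamma=1$ and $\|I-\alpha A\|^2=(1-\alpha)^2+\alpha^2$. Using (2.2) avoids this difficulty.

We close by showing that (C) cannot simply be deleted. This phenomenon is known for Halpern's iteration; see Suzuki [16].

*Example 3.5.* Let $H=C=\mathbb R$, $T=-I$, $S=A=I$, $f\equiv1$, $\gamma=\bar\gamma=1$ and $\rho=1/2$, so that $z=0$. Let $\alpha_n=\beta_n$ equal $1/n$ for even $n$ and $2^{-n}$ for odd $n$. Then (C1) and (C2) hold, and (1.5) becomes $x_n+x_{n+1}=\alpha_n(1+x_n)$. Hence
$$\sum_{n=1}^N(-1)^n\alpha_n(1+x_n)=-x_1+(-1)^Nx_{N+1}.$$
If $x_n\to0$, the right side would be bounded, while the left side would tend to $+\infty$. So $\{x_n\}$ does not converge to $z$.
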